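# The Diophantine Term in the High-SNR Capacity of the X Channel, and the Interference Channels with One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real interference alignment achieves the full Degrees-of-Freedom (DOF) for almost all channel gains, and its finite-SNR refinements leave out an outage set. This paper studies the excluded gains. For the real two-user Gaussian $X$ channel, the high-SNR sum capacity is determined to within a vanishing gap, with no outage set, in an explicit open region of link exponents. For the symmetric channel with $\mathrm{INR}=\mathrm{SNR}^\alpha$ the region is $\frac34<\alpha<1$, and there
$$C=\log_2\frac{\mathrm{SNR}}{3\,\mathrm{INR}^{1/3}}-\frac23(r-1)+o(1),$$
where $r\ge1$ is an explicit function of the rational approximations to $\mathrm{INR}/\mathrm{SNR}$. All other $\alpha>0$, except five breakpoints, are also settled.

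For fixed nonzero gains, the DOF is $\frac43$ exactly when the cross ratio is irrational. At a rational cross ratio of height $q$ it is $\frac43-\frac{2+o(1)}{9\log_2q}$ as $q\to\infty$. Finally, a real $K$-user interference channel with nonzero direct gains is shown to have exactly one DOF if and only if its gains satisfy a triangular degradedness condition.

**Index Terms:** $X$ channel, interference alignment, Diophantine approximation, lattices, sums of dilates.

## I. Introduction

Interference alignment makes the capacity of a static wireless network depend on the arithmetic of its gains. The smallest network in which alignment helps is the two-user $X$ channel of Maddah-Ali, Motahari, and Khandani [2]. With single antennas, its DOF is at most $\frac43$ [3].

Motahari, Oveis Gharan, and Khandani [1] showed that integer constellations reach this bound for almost all real gains. They also examined the exceptional gains of the symmetric three-user Gaussian Interference Channel (GIC). There they used constellations with many layers, the size of each layer being set by a rational approximation of the gain. Their rates at rational gains stayed below the available upper bounds. This raises two questions: how many layers does a given gain require, and what does each layer cost?

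For GICs, Etkin and Ordentlich [4] proved that rational gains cause a real loss. Wu, Shamai, and Verdú [5] bounded the loss through entropy inequalities, and Stotz and Bölcskei [6] related its exact value to hard problems in additive combinatorics. For the $X$ channel, Huang, Cadambe, and Jafar [7] found the generalized DOF of the symmetric case. Niesen and Maddah-Ali [8] obtained the sum capacity within a constant gap outside an outage set of gains, and their gap grows as that set shrinks. Ordentlich, Erez, and Nazer [9] proved a result of the same kind for the symmetric GIC.

We answer both questions for the $X$ channel, in the regimes specified in Section II. The number of layers is an explicit Diophantine quantity, and each layer of an aligned pair of streams costs one third of a bit. The converse holds for all codes, so the outage set is replaced by a term in the capacity formula.

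We also determine when the loss is total. Høst-Madsen and Nosratinia [10] conjectured that a static, fully connected GIC has one DOF. This fails for almost all gains when $K\ge3$ [1], [11]. It holds for certain singular three-user channels [11] and for rank-one channels [12]. We find all real channels for which it holds.

Section II states the results. Section III presents the coding scheme and Section IV the converse. Section V derives the theorems on the $X$ channel, Section VI treats the GIC, and Section VII concludes.

**Notation:** Logarithms are to base 2, and $x^+=\max\{x,0\}$. Fractions $p/q$ are reduced, with $q\ge1$. $Z$ denotes a standard Gaussian vector independent of everything else. For the $X$ channel, $\{i,j\}=\{1,2\}$. The DOF is $\limsup_{P\to\infty}C(P)/(\frac12\log P)$, where $C(P)$ is the sum capacity at power $P$.

## II. Main Contributions

The $X$ channel is
$$Y_i=h_{ii}X_i+h_{ij}X_j+Z_i,$$
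with nonzero real gains, unit noise variances, and unit average powers. Each Transmitter $l$ has an independent message $W_{kl}$ for each Receiver $k$. The sum capacity is $C$. Put
$$S_i=h_{ii}^2,\qquad I_i=h_{ji}^2,\qquad \eta=\frac{\max\{I_1,I_2\}}{\min\{S_1,S_2\}},\qquad \lambda=\frac{h_{12}h_{21}}{h_{11}h_{22}},$$
$$L=\tfrac16\log(I_1I_2),\qquad B_i=\tfrac12\log I_i-L,\qquad C_0=\tfrac12\log(S_1S_2)-L.$$
Thus $B_1+B_2=L$. A fraction approximates the *cross ratio* $\lambda$ to $z(p/q)=-\log|\lambda-p/q|$ bits, where the value $\infty$ is allowed.

**Definition 1.** The *layer numbers* of the channel are
$$r_i=\max\left\{1,\ \sup_{p/q,\ q\ge2}\frac{\min\{B_i,\ z(p/q)-L\}}{\log q}\right\}.\tag{1}$$
We write $\bar r=r_1+r_2$ and
$$\Psi=C_0-\log3-\tfrac13(\bar r-2).$$

### A. Counting the Layers: Capacity Without an Outage Set

**Theorem 1.** Fix $\theta\in(0,\frac12]$. Uniformly over all gains satisfying $\eta\le2^{-\theta L}$ and $\frac12\log S_i\le(2-\theta)L$ for $i=1,2$,
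$$C=\Psi+o(1)\qquad\text{as }L\to\infty.$$

**Theorem 2.** Let $h_{11}=h_{22}=\sqrt S$ and $h_{12}=h_{21}=\sqrt I$, with $I=S^\alpha$ and $r=r_1=r_2$. As $S\to\infty$,
$$C=o(1)+\begin{cases}\log(S/I),&0<\alpha<\frac12,\\ \log I,&\frac12<\alpha<\frac34,\\ \log\dfrac{S}{3I^{1/3}}-\frac23(r-1),&\frac34<\alpha<1.\end{cases}$$
If $\frac34<\alpha\le\frac67$, then $r\to1$. If $\frac67<\alpha<1$, then $\liminf r=1$ and $\limsup r=\frac{\alpha}{6(1-\alpha)}$.

Exchanging the receivers exchanges $S$ and $I$. Hence Theorem 2 covers every $\alpha>0$ other than $\frac12,\frac34,1,\frac43,2$. It also reveals a threshold at $\alpha=\frac67$ that the generalized DOF does not show. Between $\frac67$ and $1$, arithmetic makes the capacity oscillate at arbitrarily high SNR.

### B. Fixed Gains: Rational, Irrational, and Liouville

**Theorem 3.** Fix the gains and let both transmitters have power $P$. Label the receivers so that $|\lambda|\le1$. Let $r(P)$ be given by (1) with $L=\frac13\log(|\lambda|P)$ and $B_i=L/2$.

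1. If $\lambda$ is irrational, the DOF is $\frac43$ and
$$C(P)=\tfrac23\log P-\left(\tfrac23+o(1)\right)r(P)+O(1).$$
The difference $\frac23\log P-C(P)$ stays bounded as $P\to\infty$ if and only if $\lambda$ is not a Liouville number.
2. If $\lambda=1$, the DOF is 1. For every other rational $\lambda$ it lies strictly between $1$ and $\frac43$.
3. If $\lambda=p/q$, the DOF is $\frac43-\frac{2+o(1)}{9\log q}$ as $q\to\infty$, uniformly in $p$.

### C. When Alignment Gains Nothing

**Theorem 4.** Consider a real $K$-user GIC $Y_k=\sum_lh_{kl}X_l+Z_k$ with nonzero direct gains. It has exactly one DOF if and only if the users can be numbered so that, for every $k$, the vector $(h_{kk},\dots,h_{kK})$ is a multiple of $(h_{1k},\dots,h_{1K})$.

For example, the symmetric three-user GIC of [1] has more than one DOF at every cross gain $h\ne1$.

### D. One Estimate Behind the $X$ Channel Results

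Sections III and IV prove the following statement.

**Proposition 1.** For $\theta,\epsilon\in(0,\frac12]$ there exist $Q$ and $\eta_0>0$ with the following property. Suppose that

- **(A)** $\eta\le1$ and $\frac12\log S_i\le(2-\theta)L$ for $i=1,2$;
- **(B)** $L\ge Q$, and $z(p/q)\le(1-\theta)L$ whenever $q\le Q$.

Then $|C-\Psi|\le\epsilon\bar r+c$, where $c$ is an absolute constant. If $\eta\le\eta_0$, the term $c$ can be dropped.

It suffices to prove this with $O(\epsilon\bar r)$ in place of $\epsilon\bar r$. In Sections III and IV, the constants in $O(\cdot)$ are absolute and those in $O_*(\cdot)$ depend only on $\theta$ and $\epsilon$.

Put $\Delta_i=\frac12\log(S_i/I_j)$. Since $B_i-\Delta_i=2L-\frac12\log S_i$ and $|\lambda|=2^{-\Delta_1-\Delta_2}$, condition (A) gives
$$0\le\Delta_i\le B_i-\theta L,\qquad \theta L\le B_i\le(1-\theta)L,\qquad 2^{-(1-2\theta)L}\le|\lambda|\le\eta.\tag{2}$$
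If $r_i>1$, the supremum in (1) is attained by a fraction with $z>L$. By (B), that fraction has $q>Q$. Consequently
$$r_j\le r_i/\theta,\qquad B_i/r_i\ge\min\{\theta Q,\log Q\}.\tag{3}$$

## III. Coding Scheme

The scheme keeps the alignment pattern of [1] and its use of many layers. The digits are replaced by coordinates of a randomly projected lattice, so the number of layers per channel use may be fractional. Shaping uses dithered lattice Gaussians, as in [13]. A private signal is placed near the noise level of the other receiver, as in [14].

### A. Encoding

Let $n=\lceil\epsilon^{-2}\rceil$, $m_i=\lceil(1+\epsilon)r_in\rceil\ge n+2$, and $\rho_i=m_i/n$. Put
$$a^2=\frac{1-2^{-L}}{1+\eta},\qquad \sigma_i^2=\frac{1+3I_i/S_i}{2a^2I_i}.$$
Define $\beta_1,\beta_2$ by the two equations
$$2\beta_i+\beta_j+\rho_j/2=\log(1/\sigma_i),\tag{4}$$
and set $\ell_i=\beta_i/\rho_i-\frac12\log2\pi e$. Since $\log(1/\sigma_i)=2B_i+B_j+O(1)$,
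$$\rho_i\ell_i=B_i+O(\bar r).\tag{5}$$
By (3), both $\ell_i$ and $L/\bar r$ tend to infinity with $Q$.

Take independent standard Gaussian vectors $u_i,v_i\in\mathbb R^{m_i}$ and $w_i\in\mathbb R^n$. Let $G_i$ consist of the first $n$ rows of an independent Haar orthogonal matrix of order $m_i$. Over $n$ channel uses, Transmitter $i$ sends
$$X_i=aG_iu_i+a\frac{h_{ij}}{h_{ii}}G_jv_j+\frac{w_i}{\sqrt{2I_i}}.$$
Its power is at most $a^2(1+\eta)+1/(2I_i)\le1$.

Let $\Omega$ collect $G_1,G_2$ and the residues of $u_i,v_i$ modulo $2^{-\ell_i}\mathbb Z^{m_i}$ for $i=1,2$. It serves as a time-sharing variable known to all nodes. Given $\Omega$, the streams are independent and $u_i,v_i$ are discrete. Moreover,
$$H(u_i|\Omega)=H(v_i|\Omega)\ge\tfrac{m_i}2\log2\pi e+m_i\ell_i=n\beta_i.\tag{6}$$
Random outer codebooks are drawn conditionally on $\Omega$. The pair $(u_i,w_i)$ carries $W_{ii}$, and $v_i$ carries $W_{ij}$.

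### B. Received Signal and Interference Alignment

Put $s_j=(u_j+v_j)/\sqrt2$ and $\mu_i=\sqrt2h_{ij}/h_{ii}$. Receiver $i$ observes
$$\frac{Y_i}{ah_{ii}}=G_i(u_i+\lambda v_i)+\mu_iG_js_j+\sigma_iZ,$$
where the last term comprises both private signals and the noise. The vector $\xi=(u_i,v_i,s_j)$ is standard Gaussian of dimension $M=2m_i+m_j$. Through $\Omega$, it is known modulo the lattice
$$\Lambda=2^{-\ell_i}\mathbb Z^{2m_i}\times2^{-\ell_j-1/2}\mathbb Z^{m_j}.$$
By (4), the covolume of $\Lambda$ is $(2\pi e)^{M/2}\sigma_i^n$.

By the multiple access coding theorem, Receiver $i$ can be served at the total rate $R_i=\frac1nI(u_i,v_i,w_i;Y_i|\Omega)$. Revealing $\xi$ increases this mutual information by at most $H(\xi|Y_i,\Omega)$. Once $\xi$ is known, $w_i$ is received at signal-to-noise ratio $S_i/(3I_i)$. Therefore
$$R_i\ge2\beta_i+\tfrac12\log\frac{S_i}{3I_i}-\tfrac1nH(\xi|Y_i,\Omega).\tag{7}$$

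### C. Decoding

Let $\omega(T)$ be the entropy of a standard normal variable rounded to the nearest multiple of $T$. Then $\omega(T)\to0$ as $T\to\infty$, and we put $\omega(\infty)=0$.

**Lemma 1.** Let $\xi$ be standard Gaussian in $\mathbb R^M$, let $\Lambda$ be a lattice, and let $Y=A\xi+Z$ with $A$ an independent random matrix. For $0<T\le\infty$ put $\mathcal K=\Lambda\cap[-T,T]^M$. Then
$$H(\xi\,|\,\xi\bmod\Lambda,Y,A)\le M\omega(T)+\sqrt M+\log(1+\Theta),$$
where
$$\Theta=(e/2)^{M/2}\sum_{k\in\mathcal K\setminus\{0\}}e^{-\|k\|^2/4}\,\mathbb E\,e^{-\|Ak\|^2/4}.$$

*Proof.* Reveal the rounded coordinates of $\xi$, at cost $M\omega(T)$. Every remaining candidate has the form $\xi+k$ with $k\in\mathcal K$. Given $(Y,A)$, the vector $\xi$ is Gaussian with inverse covariance $\Pi=\mathrm{Id}+A^{\mathsf T}A$. Hence $\zeta=\Pi^{1/2}(\xi-\mathbb E[\xi|Y,A])$ is standard Gaussian and independent of $A$. The remaining entropy is at most
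$$\mathbb E\log\Big(1+e^{\|\zeta\|^2/2}\sum_{k\in\mathcal K\setminus\{0\}}e^{-\|\zeta+\Pi^{1/2}k\|^2/2}\Big).$$
Replacing $e^{\|\zeta\|^2/2}$ by $e^{M/2}$ costs at most $\frac{\log e}2\,\mathbb E(\|\zeta\|^2-M)^+\le\sqrt M$. Now apply Jensen's inequality and the identity $\mathbb Ee^{-\|\zeta+x\|^2/2}=2^{-M/2}e^{-\|x\|^2/4}$. ∎

### D. Performance Analysis: Counting Near Collisions

**Lemma 2.** If $Q$ is large enough, then $H(\xi|Y_i,\Omega)=O(\epsilon M)$.

*Proof.* Fix $T\ge1$ with $\omega(T)\le\epsilon$. Since $M\ge\epsilon^{-2}$, it suffices by Lemma 1 to prove $\Theta\le2^{\epsilon M}+1$.

For $k=(k_u,k_v,k_s)$ put $f=k_u+\lambda k_v$ and $f'=\mu_ik_s$, so that $Ak=(G_if+G_jf')/\sigma_i$. For $m\ge n+2$, the projection to $\mathbb R^n$ of a uniform unit vector in $\mathbb R^m$ has density proportional to $(1-\|y\|^2)^{(m-n-2)/2}$. Its maximum $c_m$ is attained at the origin. Projecting a standard Gaussian $Z\in\mathbb R^m$ shows that
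$$c_m\,\mathbb E\|Z\|^{-n}=(2\pi)^{-n/2},\tag{8}$$
and Jensen's inequality gives $c_m\le m^{n/2}$. Averaging over one of the two matrices with the other fixed yields
$$\mathbb E\,e^{-\|Ak\|^2/4}\le(4\pi\sigma_i^2)^{n/2}\min\{c_{m_i}\|f\|^{-n},\ c_{m_j}\|f'\|^{-n}\}.\tag{9}$$
We choose a large integer $x_0$ depending on $\theta,\epsilon$, and then choose $Q$.

*Far vectors.* Suppose $\|f\|>2^{-x_0}\sqrt M$. The lattice spacings tend to zero as $Q$ grows. So $e^{-\|k\|^2/4}\|f\|^{-n}$ is at most $2^{\epsilon M}$ times its average over the rectangular lattice cell at $k$. By (8) and (9), these vectors contribute to $\Theta$ at most
$$2^{\epsilon M}\,\frac{(e/2)^{M/2}(4\pi)^{M/2}}{(2\pi e)^{M/2}\sigma_i^n}\cdot\frac{(4\pi\sigma_i^2)^{n/2}}{(4\pi(1+\lambda^2))^{n/2}}\le2^{\epsilon M}.$$

*Near vectors.* Write $\ell=\ell_i$. We first show that
$$z(p/q)\le L+r_i\log q\qquad\text{whenever }q\le2T2^\ell.\tag{10}$$
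For $q=1$ this follows from (B). Otherwise (5) gives $r_i\log q\le B_i/(1+\epsilon)+O_*(\bar r)<B_i$, and (10) follows from (1).

For an integer $x\ge x_0$, let $\mathcal K_x$ be the set of $k\in\mathcal K$ with $\|f\|\le2^{-x}\sqrt M$ and, if $x>x_0$, also $\|f'\|\le2^{-x}\sqrt M$. If $\mathcal K_x$ contains a nonzero vector, then
$$x\le L+B_i/(1+\epsilon)+O_*(\bar r)\le3L.\tag{11}$$
To check this, assume $x>x_0$. If $k_s\ne0$, then $\|f'\|\ge2^{-\Delta_i-\ell_j}$, and $\Delta_i+\ell_j\le L+O_*(1)$. Otherwise some coordinate pair of $(k_u,k_v)$ is a nonzero integer multiple of $2^{-\ell}(1,0)$ or of $2^{-\ell}(-p,q)$. Then $\|f\|\ge2^{-\ell}$ or $\|f\|\ge q2^{-\ell-z}$, respectively. In the latter case (10) gives $\ell+z-\log q\le L+r_i\ell+O_*(\bar r)$. Each case implies (11).

By (9), the set $\mathcal K_x\setminus\mathcal K_{x+1}$ contributes at most $2^{n\mathcal E(x)}$ to $\Theta$, where
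$$\mathcal E(x)=\tfrac1n\log|\mathcal K_x|+x-B_i-L+O(\bar r).$$
The balls containing $f$ and $f'$ are covered by $2^{O(M)}$ cubes of side $2^{-x}$. Within one cube we count coordinate by coordinate.

If $x>x_0$, each coordinate of $k_s$ has $O_*(1+2^{\ell_j-(x-\Delta_i)^+})$ possible values. If $x=x_0$, it has $O_*(2^{\ell_j})$ values, and we may assume $x_0\le\theta L/2$. Each coordinate pair of $(k_u,k_v)$ has at most $\nu$ values, where $\nu$ counts the integer points of
$$\{(y,y'):\ |y|,|y'|\le2T2^\ell,\ \ |y+\lambda y'|\le2^{\ell-x}\}.$$
Using (2), (5), and $\rho_j\ge1$, we obtain
$$\mathcal E(x)\le\rho_i\log\nu+\min\{B_j,(L-\tfrac12\theta L-x)^+\}+x-B_i-L+O_*(\bar r).\tag{12}$$
There are three cases. In each we omit the term $O_*(\bar r)$.

*Case I: $\nu=1$.* By (11), $\mathcal E(x)\le-B_i+B_i/(1+\epsilon)\le-\epsilon\theta L/2$.

*Case II: the points span the plane, or they span the line through $(1,0)$.* If they span the plane, Pick's theorem bounds $\nu$ by a constant times the area of the region. Either way $\nu=O_*(2^{2\ell-x})$. The entry $B_j$ in (12) gives $\mathcal E(x)\le-(\rho_i-1)x\le-\epsilon r_ix$.

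*Case III: the points span the line through $(-p,q)$.* Put $t=\log q+(x-z)^+$. Then $\nu=O_*(2^{\ell-t})$, and
$$\mathcal E(x)\le\max\{x-L-\rho_it,\ -\theta L/2\}.$$
If $q\le Q$, then $x-L-\rho_it\le z-L\le-\theta L$ by (B). Suppose $q>Q$. By (10), $x-L\le r_it$. Hence $x-L-\rho_it$ is at most $-\epsilon r_i\log Q$, and it is also at most $-\epsilon|x-L|$.

By (3), $\bar r=O_*(r_i)$. In every case, therefore,
$$\mathcal E(x)\le O_*(r_i)-\tfrac\epsilon2\min\{\theta L,\ r_ix,\ |x-L|+r_i\log Q\}.$$
Taking $x_0$ and then $Q$ large makes $\sum_{x_0\le x\le3L}2^{n\mathcal E(x)}\le1$. ∎

From (4),
$$2(\beta_1+\beta_2)=2L+\tfrac23-\tfrac13(\rho_1+\rho_2)-O(\eta+2^{-L}).$$
Adding (7) over the two receivers and applying Lemma 2 gives
$$C\ge\Psi-O(\epsilon\bar r+\eta).$$
This is the lower bound of Proposition 1.

## IV. The Converse

Small aligned interference forces small additive doubling. We show that small doubling prevents the intended receiver from separating its two streams when $\lambda$ is close to a simple fraction.

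### A. A Sharp Inequality for Sums of Dilates

In this section a random vector may carry side information. We write $(X|T)$ for $X$ with side information $T$. Entropies are conditioned on all side information present, and an independent copy has its own copy of it. All vectors have finite second moments.

For independent $A,N$ with $h(N)$ finite, put
$$\iota(A;N)=h(A+N)-h(N)=I(A;A+N).$$
The two arguments are always taken independent, even when they are denoted by the same letter. The *doubling* of a pair is
$$\mathcal D(X,Y)=\iota(X;Y)+\iota(Y;X)=2h(X+Y)-h(X)-h(Y)\ge0.$$

**Lemma 3.** For every $\epsilon>0$ there is a constant $C_\epsilon$, independent of the dimension, such that
$$h(qX+pY)-h(X+Y)\le\big((1+\epsilon)\log q+C_\epsilon\big)\,\mathcal D(X,Y)$$
for all independent $X,Y$ of finite entropy and all integers $|p|\le q$, $q\ge1$.

Identically distributed Gaussians show that the coefficient of $\log q$ cannot be less than 1. Bounds with larger coefficients appear in [5] and [15], following Bukh's digit argument for sets [16]. Our proof combines that argument with the sum-and-fibre operations of Gowers, Green, Manners, and Tao [17] and the signed matrices used by Huang [18].

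*Proof.* The quantity $\iota$ is unchanged when one invertible linear map is applied to both arguments. We use four standard rules (cf. [19]):

- **(P1)** $\iota(A;N+N')\le\iota(A;N)$.
- **(P2)** $\iota(A;N)\le\iota(A+A';N)\le\iota(A;N)+\iota(A';N)$ for independent $A,A'$.
- **(P3)** $\iota(A;N)\le\iota(A;N')+\iota(N';N)$.
- **(P4)** $\iota(A+A';N)\le\iota(A;N')+\iota(A'-N';N)$, even for dependent $A,A'$.

Rule (P1) is data processing. Rules (P2) and (P3) follow from it, since $\iota(A+A';N)=\iota(A';N)+\iota(A;N+A')$. For (P4), bound the left side by $I(A,A';A+N',A'-N'+N)$ and use subadditivity of entropy. Taking $A'=0$ and $N'$ distributed as $-N$ in (P4) gives
$$\iota(-A;N)\le\iota(A;N)+\iota(N;N).\tag{13}$$
Let $D=\mathcal D(X,Y)$. Fix an integer $\kappa\ge23/\epsilon$, and put $b=2^\kappa$ and $k=2\kappa+1$.

*Step 1: a vector whose sums grow slowly.* Using independent copies $X',Y'$, give the pair $(X,Y)$ two children:
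$$(X+Y',\ X'+Y)\qquad\text{and}\qquad\big((X|X+Y'),\ (Y|X'+Y)\big).$$
Let $\Sigma=X+Y+X'+Y'$. The first child has doubling $2h(\Sigma)-2h(X+Y)$. Each component of the second has entropy $h(X)+h(Y)-h(X+Y)$, and their sum has entropy at most $h(X+Y|\Sigma)=2h(X+Y)-h(\Sigma)$. Hence the average doubling of the children is at most that of the parent.

The children are also close to the parent. By (P3), $\iota(X;X)\le D$. If $\tilde X$ is the first component of either child, then $\iota(X;\tilde X)\le2D$ and $\iota(\tilde X;X)\le2D$. For the first child, use (P1) and (P2). For the second, use the fact that conditioning reduces entropy, together with $h(X|X+Y')\ge h(X)-D$.

Iterate the construction to form a binary tree. Let $d_t$ be the least doubling at depth at most $t$. Since $d_t$ is nonincreasing and lies in $[0,D]$, some $t\le k2^k$ satisfies $d_t-d_{t+k}\le2^{-k}D$. Choose a node attaining $d_t$. For $l\le k$, its $2^l$ descendants in generation $l$ have average doubling at most $d_t$, and each has doubling at least $d_{t+k}$. Each therefore has doubling at most $(1+2^{l-k})D$.

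Let $N$ be the sum of the two components of this node, and let $N_s$ be a sum of $s$ independent copies of $N$. Following first children gives
$$h(N_{2^l})-h(N_{2^{l-1}})\le\tfrac12(1+2^{l-k})D,\qquad1\le l\le k.$$
It follows that
$$\iota(N_s;N_s)\le D\quad(s=1,b,b^2),\qquad\iota(N_{b^2};N)\le(\kappa+2)D.\tag{14}$$
The doubling at depth $s$ is at most $2^sD$. Applying (P3) along the path from the root therefore gives
$$\iota(X;N),\ \iota(Y;N),\ \iota(N;X)=O_*(D).\tag{15}$$

*Step 2: $b^2$ summands absorb a dilation by at most $b$.* Define
$$E_1=(1),\qquad E_a=\begin{pmatrix}E_{a-1}&\mathrm{Id}\\ \mathrm{Id}&-E_{a-1}\end{pmatrix}.$$
Then $E_a^2=a\,\mathrm{Id}$, and each row of $E_a$ has exactly $a$ nonzero entries, all $\pm1$. Let $a\le b$, let $w$ be the order of $E_a$, and let $\mathbf N_s$ be a column of $w$ independent copies of $N_s$.

For $s\in\{b,b^2\}$, any sum $A$ of at most $s$ independent copies of $\pm N$ satisfies $\iota(A;N_s)\le3D$, by (P2), (13), and (14). Subadditivity over rows gives
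$$\iota(E_a\mathbf N_1;\mathbf N_b)\le3wD,\qquad\iota(E_a\mathbf N_b;\mathbf N_{b^2})\le3wD.$$
Apply $E_a$ to both arguments of the first inequality and use (P3). The result is $\iota(a\mathbf N_1;\mathbf N_{b^2})\le6wD$, that is, $\iota(aN;N_{b^2})\le6D$. By (13), the bound $7D$ holds for all integers $|a|\le b$. Now (P2), (P3), and (14) give, for independent copies of $N$ and integers $|a_1|,|a_2|,|a_3|\le b$,
$$\iota(a_1N'+a_2N''+a_3N''';N)\le(\kappa+23)D.\tag{16}$$

*Step 3: expansion in base $b$.* Put $F(q,p)=\iota(qN'+pN'';N)$. Write $(q,p)=b(q',p')+(q_0,p_0)$, rounding the quotients toward zero. Apply (P4) with $A=b(q'N'+p'N'')$ and auxiliary vector $bN'''$. By (16),
$$F(q,p)\le F(q',p')+(\kappa+23)D.$$
After at most $1+(\log q)/\kappa$ steps we reach $F(0,0)=0$. Hence $F(q,p)\le(1+\epsilon)D\log q+O_*(D)$. Finally, (P1)–(P3) give
$$h(qX+pY)-h(N)\le\iota(qX+pY;N)\le\iota(X;N)+\iota(Y;N)+F(q,p).$$
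Also $h(N)-h(X+Y)\le h(N)-h(X)\le\iota(N;X)$. The lemma follows from (15). ∎

### B. Upper Bound on the Sum Rate

Consider a reliable code of length $n$. Terms that vanish as $n\to\infty$ are omitted. Let $R_{kl}$ be the rate of $W_{kl}$, and put $R_i=R_{ii}+R_{ij}$ and $R=R_1+R_2$.

Write $J(A;s)=\frac1n\iota(A;sZ)$. We use the following facts.

- For $s\le s'$, $J(A;s')\le J(A;s)\le J(A;s')+\log(s'/s)$.
- For independent $A,A'$, the difference $J(A+A';s)-J(A;s)$ is nonincreasing in $s$ and lies in $[0,J(A';s)]$.
- For arbitrary $A,A'$, $J(A+A';s)\le J(A;s)+J(A';s)+1$. This follows by splitting the noise equally between the two terms.

Define the independent vectors
$$U_i=(h_{ji}X_i\,|\,W_{ji}),\qquad V_i=(h_{jj}X_j\,|\,W_{jj}).$$
With $g_i=\sqrt{I_i/S_i}\le\sqrt\eta$, the outputs are
$$Y_j=U_i+V_i+Z_j,\qquad Y_i=\pm g_i^{-1}(U_i+\lambda V_i)+Z_i.$$
Put
$$\Phi_i=\tfrac1nI(X_1,X_2;Y_i),\qquad\tau_i=\tfrac12\log((1+2\eta)S_i)-\Phi_i\ge0.$$
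If $\eta\le\eta_0$, take $\sigma=\epsilon^{-1/2}$, and require $\eta_0\le\epsilon^2$. Otherwise take $\sigma=1$. In both cases $g_i\sigma\le1$. Define
$$D_i=2J(U_i+V_i;\sigma)-J(U_i;\sigma)-J(V_i;\sigma)\ge0.$$
This expression is nonincreasing in the noise level. In particular, for $s\ge\sigma$,
$$J(V_i;s)\le J(U_i+V_i;s)\le J(U_i;s)+D_i\le\tfrac12\log(1+I_i/s^2)+D_i.\tag{17}$$

*1) Doubling reduces the rate.* Put $x_i=J(U_i;1)-J(U_i;\sigma)$ and $y_i=J(U_i;g_i\sigma)-J(U_i;\sigma)$. Fano's inequality gives
$$R_j\le\Phi_j-J(U_i+V_i;1)\le\Phi_j-J(U_i+V_i;\sigma)-x_i.\tag{18}$$
Giving Receiver $i$ all the other messages yields
$$R_{ij}\le J(V_i;1/g_j)\le J(V_i;\sigma).$$
Giving it only $W_{12}$ and $W_{21}$ yields
$$R_{ii}\le J(\pm U_i/g_i+U_j;1)-J(U_j;1)\le\log\sigma+J(U_i;\sigma)+y_i-x_j.$$
Add these two bounds to twice (18), and sum over $i$:
$$3R\le\sum_i\big(2\Phi_i-D_i+\log\sigma+y_i-3x_i\big).\tag{19}$$

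If $\sigma=1$, then $\log\sigma+y_i-3x_i\le\log(1/g_i)$. If $\sigma>1$, let
$$\phi(t)=\tfrac1nI(U_i;\sqrt t\,U_i+Z\,|\,U_i+\sigma Z').$$
The precisions of independent Gaussian observations add. Hence $x_i=\phi(1-\sigma^{-2})$ and $y_i=\phi((g_i\sigma)^{-2}-\sigma^{-2})$. By the conditional Entropy Power Inequality (EPI), $(2^{2\phi(t)}-1)/t$ is nonincreasing in $t$. With $\chi=2^{2x_i}-1$, this gives
$$(g_i\sigma)^2\,2^{2y_i-6x_i}\le\eta\sigma^2+\frac{\chi}{(1-\sigma^{-2})(1+\chi)^3}\le\frac4{27}+O(\epsilon).$$
Substituting in (19),
$$D_1+D_2+2\tau_1+2\tau_2\le3(C_0-R)+\begin{cases}\log\frac4{27}+O(\epsilon),&\eta\le\eta_0,\\ O(1),&\text{otherwise.}\end{cases}\tag{20}$$
In particular, $D_i$ and $\tau_i$ are $O(\Gamma)$, where $\Gamma=1+(C_0-R)^+$.

*2) At least one layer is needed.* Let $s_0=g_i\sqrt{I_j}=2^{-\Delta_i}\sqrt{I_i}$. By (2), $s_0\ge2^L\ge\sigma$. Raise the noise variance at Receiver $i$ to $I_j$. This costs at most $\frac12\log I_j$, and afterwards $X_j$ contributes at most $\frac12$. Since $W_{ii}$ and $W_{ji}$ are independent, the contribution of $X_i$ is at most the sum of the information on each of them given the other. Thus
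$$\Phi_i\le\tfrac12\log I_j+\tfrac12+J(U_i;s_0)+J(V_j;\sqrt{I_j}).$$
By (17), $J(U_i;s_0)\ge\Delta_i-O(\Gamma)$.

On the other hand, the EPI gives $2J(U_i+V_i;\sqrt2s)\ge J(U_i;s)+J(V_i;s)$. So, for $s\ge\sigma$,
$$J(U_i+V_i;s)-J(U_i+V_i;\sqrt2s)\le D_i/2.$$
Apply this $\lceil2\Delta_i\rceil$ times starting from $s_0$, and finish with (17). We get $J(U_i;s_0)\le\Delta_iD_i+O(\Gamma)$. Since $\Delta_i\ge\frac12\log(1/\eta)$, a sufficiently small $\eta_0$ ensures
$$D_i\ge1-\epsilon\Gamma\qquad\text{when }\eta\le\eta_0.\tag{21}$$

*3) A close fraction requires more layers.* Giving Receiver $i$ the two messages of Receiver $j$ yields
$$R_i\le J(U_i+\lambda V_i;1)+\log(1/g_i).$$
Together with the first inequality in (18), this implies
$$J(U_i+\lambda V_i;1)-J(U_i+V_i;1)\ge B_i-O(\Gamma).\tag{22}$$
Let $|p|\le q$ and $z=z(p/q)\ge0$. Split off the term $(\lambda-p/q)V_i$ and use (17) at $s=\sigma2^z$:
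$$J(U_i+\lambda V_i;1)\le J(U_i+\tfrac pqV_i;1)+(B_i+L-z)^++O_*(\Gamma).\tag{23}$$
Apply Lemma 3 to $U_i+\sigma Z$ and $V_i+\sigma Z'$, whose doubling is at most $n(D_i+1)$. Dividing a vector by $q$ lowers its entropy by $n\log q$. Therefore
$$J(U_i+\tfrac pqV_i;1)-J(U_i+V_i;1)\le(1+\epsilon)(D_i+1)\log q-\log q+O_*(\Gamma).\tag{24}$$
Combining (22)–(24),
$$\min\{B_i,z-L\}\le D_i\log q+O(\epsilon\Gamma\log q)+O_*(\Gamma).\tag{25}$$
Condition (B) was not used in deriving (25).

To finish, we may assume $R\ge\Psi$, so that $\Gamma=O(\bar r)$. Suppose $r_i>1$, and take a fraction attaining the supremum in (1). It has $q>Q$. It also has $|p|\le q$, since otherwise $1$ or $-1$ would be closer to $\lambda$, contrary to (B). For large $Q$, (25) gives
$$D_i\ge r_i-O(\epsilon\bar r).$$
If $r_i=1$, the same bound follows from (21) when $\eta\le\eta_0$. It holds with an additional loss of 1 in any case. Substituting in (20) gives $R\le\Psi+O(\epsilon\bar r)$ when $\eta\le\eta_0$, and $R\le\Psi+O(\epsilon\bar r)+O(1)$ in general. This completes the proof of Proposition 1. ∎

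## V. The $X$ Channel at High SNR

### A. Proof of Theorem 1

Fix $\epsilon$ and let $L$ be large, so that $\eta\le\min\{\eta_0,1/(2Q)\}$. Every fraction with $q\le Q$ is then at distance at least $|\lambda|$ from $\lambda$. By (2), condition (B) holds.

A fraction with $z>L$ satisfies $0<|p/q|\le2|\lambda|$, so
$$q\ge1/(2|\lambda|)\ge2^{\theta L-1}.\tag{26}$$
Hence $\bar r=O(1/\theta)$. Proposition 1 gives $|C-\Psi|=O(\epsilon/\theta)$, and $\epsilon$ is arbitrary. ∎

### B. Proof of Theorem 2

For $\frac34<\alpha<1$, Theorem 1 applies with $\lambda=I/S$, $L=\frac13\log I$, and $B_i=\frac16\log I$. By (26),
$$r\le\max\left\{1,\frac{\alpha}{6(1-\alpha)}\right\}+o(1),$$
with equality when $S/I$ is an integer. Next, $r>1$ requires a fraction with $p\geq1$, $q<I^{1/6}$, and $|\lambda-p/q|<I^{-1/3}/q$. As $S$ varies so that $\lambda$ runs through $[\lambda_0,2\lambda_0]$, each $q$ admits $O(\lambda_0q)$ such numerators. These intervals have total length $O(\lambda_0I^{-1/6})$. Hence $\liminf r=1$.

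For $\alpha<\frac34$ we use the bound
$$C\le\log\Big(1+I+\frac S{1+I}\Big).$$
It was proved for the GIC in [14] and extended to the $X$ channel in [7, Theorem 5.3]. If $\alpha<\frac12$, treating interference as noise meets it within $o(1)$. If $\frac12<\alpha<\frac34$, the bound is $\log I+o(1)$, and we now achieve this rate.

Fix $t>0$ and $0<\tau<1$, and let $g=\sqrt{I/S}$. With independent standard Gaussian streams in $\mathbb R^n$, send
$$X_i=a\big(u_i+\sqrt t\,g\,v_j+\sqrt{\tau/I}\,w_i\big),$$
where the power normalization $a$ tends to 1. Then
$$\frac{Y_i}{a\sqrt S}=u_i+g(u_j+\sqrt t\,v_j)+\sqrt t\,g^2v_i+\sqrt{\tau/I}\,w_i+\text{noise},\tag{27}$$
and the noise has variance $(1+\tau+o(1))/S$.

For $\frac12<\alpha<\frac23$, set $t=0$ and use Gaussian codebooks, as in [14]. Give each $u_i$ the rate $\frac12\log\frac{I^2}{\tau S}-o(1)$, and decode $u_i,u_j,w_i$ in this order. This is possible because $I^2/S=o(S/I)$. The sum rate is $\log\frac I{1+\tau}-o(1)$. Let $\tau\to0$.

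Now let $\frac23\le\alpha<\frac34$. By Siegel's mean value theorem [20], some lattice $\Lambda\subset\mathbb R^n$ of covolume $(2\pi e)^{n/2}$ satisfies $\sum_{k\in\Lambda\setminus\{0\}}e^{-\|k\|^2/4}\le(2/e)^{n/2}$. Consider a white Gaussian vector known modulo $s\Lambda$ and observed in white Gaussian noise of variance at most $s^2$. By Lemma 1, its residual entropy is at most $\sqrt n+1$.

Let $N_k$ be the total variance of the terms after the $k$th in (27). Then
$$N_1\sim(1+t)g^2,\qquad N_2=tg^4+N_3,\qquad N_3\sim\tau/I.$$
Let $b=\lceil g^{-2}\sqrt{N_3/N_1}\rceil$, which tends to infinity because $\alpha<\frac34$. As the time-sharing variable, use the residues of each $u_i$ modulo $\sqrt{N_1}\Lambda$ and of each $\sqrt t\,v_i$ modulo $b\sqrt{N_1}\Lambda$.

The first three terms of (27) are then known modulo $s\Lambda$ with $s^2=N_1$, $g^2N_1$, and $g^4b^2N_1$, respectively. These values are at least $N_1$, $N_2$, and $N_3$. The middle comparison uses $N_3\le g^4$, which holds for large $S$ because $\alpha\ge\frac23$ and $\tau<1$. By the chain rule, the three terms have total residual entropy $o(n)$.

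As in (6) and (7), letting $n\to\infty$ gives each receiver the rate
$$\tfrac12\log\frac1{N_1}+\tfrac12\log\frac t{b^2N_1}+\tfrac12\log\frac{\tau S}{(1+\tau)I}-o(1)=\tfrac12\log\frac{tI}{(1+t)(1+\tau)}-o(1).$$
Let $t\to\infty$ and $\tau\to0$. ∎

### C. Proof of Theorem 3

Multiplying a noise variance by $\kappa\ge1$ lowers $I(W_{i1},W_{i2};Y_i)$ by at most $\frac n2\log\kappa$ over a block of length $n$. These mutual informations are achievable with outer codes. Thus constant rescalings of the rows and columns of the gain matrix change $C(P)$ by $O(1)$.

We may therefore take $S_i=P$ and $I_i=|\lambda|P$. For large $P$, condition (A) holds with $\theta=\frac13$, and
$$\Psi=\tfrac23\log P-\tfrac23r(P)+O(1).$$

*Irrational $\lambda$.* For each $Q$, condition (B) holds for all large $P$. Proposition 1 gives the stated formula. By (3), $r(P)=o(\log P)$, so the DOF is $\frac43$. Furthermore, $\min\{L/2,z-L\}\le z/3$, with equality when $L=2z/3$. Hence $r(P)$ is bounded exactly when $z(p/q)/\log q$ is bounded above over $q\ge2$. This says that $\lambda$ is not a Liouville number.

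*Rational $\lambda=p/q$.* Taking $z=\infty$ in (25) shows that $\Gamma$ is at least a positive constant times $L$. So the DOF is below $\frac43$.

Any other fraction $p'/q'$ has $z\le\log(qq')$. For $q\ge2$ and large $P$, it follows that $r(P)=L/(2\log q)$. If $q>Q$, condition (B) holds for large $P$. Proposition 1 then gives the DOF $\frac43-\frac{2+O(\epsilon)}{9\log q}$.

If $\lambda=1$, the gain matrix has rank one and the DOF is 1. Suppose $\lambda\ne1$. Superposition at the transmitters turns the four messages into four users of a GIC, to which we apply Theorem 4. In any numbering, consider the earlier of the two users whose receiver differs from that of User 1. Both transmitters appear among its column and the later ones, so its row violates the condition of Theorem 4. The DOF therefore exceeds 1. ∎

## VI. $K$-user GICs with One Degree of Freedom

This section proves Theorem 4 and is independent of the preceding ones.

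### A. Degraded Channels

Suppose the numbering exists. Given the messages $W_1,\dots,W_{k-1}$, Receivers $k$ and 1 observe the same signal at noise levels whose ratio is constant. Hence
$$nR_k\le I(W_k;Y_1|W_1,\dots,W_{k-1})+O(n).$$
Summing over $k$ gives $C(P)\le\frac12\log P+O(1)$. A single user achieves one DOF.

### B. All Other Channels

We use the following case of [6, Proposition 1]. For independent, finitely valued real inputs $X_k$, not all constant, with noiseless outputs $Y_k=\sum_lh_{kl}X_l$,
$$\mathrm{DOF}\ge\frac{\sum_kI(X_k;Y_k)}{\max_kH(Y_k)}.$$
Call such a choice of inputs a *block*, and put
$$e_k=\sum_lH(X_l)-H(Y_k)\ge0,\qquad f=\sum_lH(X_l|Y_l).$$
The DOF exceeds 1 if $e_k>f$ for every $k$.

When independent blocks are superposed with generic real weights, the quantities $e_k$ and $f$ add. It therefore suffices to find, for each $k$, a block with $e_k>Kf$. Indeed, take $\lceil N/e_k\rceil$ copies of the $k$th block, for every $k$. In the superposition every $e_k$ is at least $N$, while $f<N$ for large $N$.

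Fix $k$. If $h_{kl}=0$ for some $l$, let User $l$ alone send a fair bit. Then $e_k=1$ and $f=0$.

Otherwise, delete User $k$. Then repeatedly delete any user whose row, restricted to the columns of the remaining users, is a multiple of row $k$ on those columns. The numbering of Theorem 4 does not exist, so this process stops at a set $\mathcal R$ with $|\mathcal R|\ge2$.

Choose reals $d_l$, $l\in\mathcal R$, whose only linear relation over the field generated by the gains is $\sum_ld_l=0$. Let User $l\in\mathcal R$ send $X_l=x_ld_l/h_{kl}$ with $x_l\in\{0,1\}$. The other users send zero. Receiver $m$ confuses two binary words $x,x'$ exactly when
$$\frac{h_{ml}}{h_{kl}}(x_l-x_l')\quad\text{has the same value for all }l\in\mathcal R.$$

Receiver $k$ confuses only the pair $\{\mathbf 0,\mathbf 1\}$. A receiver $m\in\mathcal R$ can be uncertain about $x_m$ only if the common value is nonzero. In that case $x'$ is the complement of $x$, and the signs of the ratios $h_{ml}/h_{kl}$ determine the pair. This pair is not $\{\mathbf 0,\mathbf 1\}$, because row $m$ is not a multiple of row $k$ on $\mathcal R$.

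Give one bit the log-odds $(|\mathcal R|-1)t$, and give every other bit the log-odds $-t$. Two complementary words then have probabilities $\gamma2^{s}$ and $\gamma2^{-s}$, where $\gamma$ is the same for all pairs. Here $s=0$ for $\{\mathbf 0,\mathbf 1\}$, and $|s|\ge t$ for every other pair. Thus $e_k=2\gamma$, whereas $f=O(K\gamma\,t2^{-t})$. For large $t$ we have $e_k>Kf$. This proves Theorem 4. ∎

## VII. Conclusion

In the regime of Theorem 1, the effect of arithmetic on the sum capacity of the $X$ channel is captured, up to a vanishing error, by two explicit layer numbers. Each layer costs one third of a bit, and no code avoids this cost. For fixed gains, the same estimate separates rational, Liouville, and other irrational cross ratios, and it gives the sharp asymptotic loss at rational ones. For real GICs, the DOF equals one precisely on the degraded channels of Theorem 4.

We have not determined the bounded term in Theorem 3, the constants at the breakpoints of Theorem 2, or the exact DOF at an individual rational cross ratio other than 1.

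## References

[1] A. S. Motahari, S. Oveis Gharan, and A. K. Khandani, "Real interference alignment with real numbers," arXiv:0908.1208.

[2] M. A. Maddah-Ali, A. S. Motahari, and A. K. Khandani, "Communication over MIMO X channels: Interference alignment, decomposition, and performance analysis," *IEEE Trans. Inf. Theory*, 2008.

[3] S. A. Jafar and S. Shamai, "Degrees of freedom region for the MIMO X channel," arXiv:cs/0607099.

[4] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695.

[5] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[6] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," arXiv:1506.01866.

[7] C. Huang, V. R. Cadambe, and S. A. Jafar, "On the capacity and generalized degrees of freedom of the X channel," arXiv:0810.4741.

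[8] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees-of-freedom to constant-gap capacity approximations," arXiv:1112.4879.

[9] O. Ordentlich, U. Erez, and B. Nazer, "The approximate sum capacity of the symmetric Gaussian K-user interference channel," arXiv:1206.0197.

[10] A. Høst-Madsen and A. Nosratinia, "The multiplexing gain of wireless networks," *Proc. IEEE ISIT*, 2005.

[11] V. R. Cadambe, S. A. Jafar, and C. Wang, "Interference alignment with asymmetric complex signaling: Settling the Høst-Madsen–Nosratinia conjecture," arXiv:0904.0274.

[12] J. Jose and S. Vishwanath, "Sum capacity of K user Gaussian degraded interference channels," arXiv:1004.2104.

[13] A. Campello, D. Dadush, and C. Ling, "AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping," *IEEE Trans. Inf. Theory*, 2019.

[14] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

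[15] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," arXiv:2511.15135.

[16] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, 2008.

[17] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025.

[18] H. Huang, "Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture," *Ann. of Math.*, 2019.

[19] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," arXiv:1206.0489.

[20] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, 1945.
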